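\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\numberwithin{equation}{section}

\newcommand{\cqfd}{\hfill $\square$}
\newcommand{\R}{\mathbb R}
\newcommand{\n}{^{(n)}}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\ind}{\mathbb I}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Sb}{\mathbf S}
\newcommand{\Vb}{\mathbf V}
\newcommand{\Ub}{\mathbf U}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\Zb}{\mathbf Z}
\newcommand{\Ib}{\mathbf I}
\newcommand{\Ob}{\mathbf O}
\newcommand{\ab}{\mathbf a}
\newcommand{\gb}{\mathbf g}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\yb}{\mathbf y}
\newcommand{\thetab}{{\boldsymbol\theta}}
\newcommand{\vtb}{{\boldsymbol\vartheta}}
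\newcommand{\deltab}{{\boldsymbol\delta}}
\newcommand{\Deltab}{{\boldsymbol\Delta}}
\newcommand{\Gamb}{{\boldsymbol\Gamma}}
\newcommand{\Sigb}{{\boldsymbol\Sigma}}

\begin{document}

\title{Gaussian limit experiments and optimal one- and multi-sample tests for rotationally symmetric distributions when the dimension exceeds the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fixed dimension, an unknown location $\thetab$ costs nothing in inference on the concentration of directional data. We determine what remains of the data when the dimension $k$ is polynomially larger than the sample size $n$, so that $\thetab$ cannot be estimated at all. The model is the nonparametric family of rotationally symmetric distributions. We only assume that the scaled cosine $\sqrt k\,\Xb'\thetab$ has a mean bounded away from zero and one bounded higher moment; it need not have a density. If $n^{1+1/(J+1)}\ll k\lesssim n^{1+1/J}$, we prove that the rotation-invariant experiment is globally asymptotically equivalent, in the Le Cam sense, to an explicit $J$-dimensional Gaussian shift. The shift depends only on the first $J$ moments of the cosine, and $J$ star-shaped averages of inner products are asymptotically sufficient. It follows that the $j$th moment can be estimated if and only if $k\ll n^{1+1/j}$, and that all these distributions become indistinguishable from Fisher-von Mises-Langevin ones if and only if $k\gg n^{3/2}$. We also obtain maximin tests, with explicit powers, for the concentration, for goodness of fit and for the homogeneity of several samples.
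\end{abstract}

\section{Introduction}

Observations on the unit sphere $\mathcal S^{k-1}$ of $\R^k$ are commonly modeled as \emph{rotationally symmetric} about a location $\thetab\in\mathcal S^{k-1}$; see Watson~(1983) and Mardia and Jupp~(2000). Such a distribution is described by $\thetab$ and by the law of the cosine $\Xb'\thetab$, which says how the mass is concentrated around $\thetab$. The standard example is the Fisher-von Mises-Langevin (FvML) distribution, with density proportional to $\exp(\kappa\,\mathbf x'\thetab)$.

One- and multi-sample score tests on $\kappa$ were studied by Watamori and Jupp~(2005). Ley and Verdebout~(2014) derived their optimality and their local powers from the local asymptotic normality (LAN) of the FvML model, and Verdebout~(2015) proposed homogeneity tests that stay valid under other rotationally symmetric laws. In this fixed-$k$ theory, $\thetab$ is replaced with a root-$n$ consistent estimator at no asymptotic cost. One may therefore proceed as if the cosines were observed.

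That argument is unavailable in high dimensions. Cutting \emph{et al.}~(2017b) constructed concentration tests that keep their level as $k\to\infty$. LAN results for the rotation-invariant FvML model were proved by Cutting \emph{et al.}~(2017a) at the uniform distribution and by Paindaveine and Verdebout~(2020) for the location problem. They use the closed form of the FvML likelihood averaged over rotations. For a general law of the cosine, this average is a high-dimensional integral with no closed form. To our knowledge, it was not known which features of that law can be tested when $k\gg n$, which statistics should be used, or what power can be achieved.

The present paper answers the three questions for $n^{1+\varepsilon}\le k=O(n^2)$, when the cosine lives on its natural scale $k^{-1/2}$. Theorem~\ref{main} shows that the whole infinite-dimensional model is asymptotically equivalent to a Gaussian shift of finite dimension. That dimension drops by one each time $k$ passes one of the thresholds
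$$\ldots,\quad n^{5/4},\quad n^{4/3},\quad n^{3/2},\quad n^2 .$$
The equivalence is global, so it applies to every rotation-invariant decision problem with bounded loss.

Several related phenomena are known. Kong and Valiant~(2017, 2018) estimated spectral functionals from fewer than $k$ observations by averaging products of inner products along cycles and paths. Ch\'etelat and Wells~(2019) found a sequence of phase transitions for Wishart matrices. In Gaussian mixtures with a weak signal, moments enter the likelihood order by order (Bandeira \emph{et al.}~2020, Balanov \emph{et al.}~2026); there the observations remain independent once the latent variables are integrated out, which is not the case here. Sawaya \emph{et al.}~(2024) treated link estimation in single-index models with $k\asymp n$ as a deconvolution problem. Yu \emph{et al.}~(2024) showed that star counts are optimal among polynomials of bounded degree for detecting planted subgraphs. Our proof borrows the cavity method from spin glass theory (Talagrand~2011) and the ghost sample from Vapnik and Chervonenkis~(1971). Its main step writes the score of the invariant model as a contrast between the real sample and a ghost sample. Errors cancel in this contrast, so a first-order approximation for a single observation yields the score of the whole sample.

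Section~\ref{limit} states and proves the equivalence theorem and the LAN property behind it. Section~\ref{one} treats one-sample problems: the concentration, higher moments, and the fit of the FvML model. Section~\ref{multi} treats homogeneity of several samples. The remaining proofs are in the appendix.

\section{The Gaussian limit of the invariant rotationally symmetric model}\label{limit}

Let $F$ be a probability distribution on $[-\sqrt k,\sqrt k]$, which we call the \emph{angular distribution}. We observe
\begin{equation}\label{model}
\Xb_i=k^{-1/2}Z_i\,\thetab+d_i\,\Sb_i,\qquad d_i:=(1-Z_i^2/k)^{1/2},\qquad i=1,\ldots,n,
\end{equation}
where the $Z_i$ have law $F$, the signs $\Sb_i$ are uniform on the unit sphere of $\thetab^\perp$, and all these variables are independent. Every rotationally symmetric sample has this form. The Gram matrix $\Gamb\n:=(\Xb_i'\Xb_l)_{i,l\le n}$ is a maximal invariant under the orthogonal group. Its law does not depend on $\thetab$ and is denoted by $\PP_F\n$. Averaging any procedure over the group gives a (randomized) procedure based on $\Gamb\n$, whose risk is the average over $\thetab$ of the original risk. Lower bounds for the invariant model therefore hold, in the worst case over $\thetab$, for all procedures.

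Limits are taken as $n\to\infty$, with $k=k_n$, and angular distributions may depend on $n$. Put
$$q:=\frac nk,\qquad I_j:=\frac{n\,q^j}{\omega_j\,j!},\qquad\text{where }\omega_1:=2\text{ and }\omega_j:=1\text{ for }j\ge2 .$$

\noindent{\sc Assumption A}. For a fixed integer $J\ge1$, $k/n^{1+1/(J+1)}\to\infty$ and $k=O(n^{1+1/J})$. Equivalently, $I_{J+1}\to0$ and $\liminf I_J>0$.

\medskip

Every sequence with $n^{1+\varepsilon}\le k=O(n^2)$ satisfies Assumption~A, for some $J$, along a subsequence. Write $\mu_j(F):=\int z^j\,dF(z)$. Our parameter space is
$$\FF:=\{F:\ \mu_1(F)\ge b,\ \ \mu_{2J+4}(F)\le B\},$$
where $b>0$ is fixed and $B$ is a fixed number larger than the $(2J+4)$th moment of $\mathcal N(b,1)$. The sign of $\mu_1$ is a convention, since $\thetab$ can be replaced with $-\thetab$.

For $j\le J$, define
$$\eta_j(F):=\mu_1(F)^j\mu_j(F),\qquad
\hat\eta_j:=\frac{k^j}{n\binom{n-1}{j}}\sum_{i=1}^n\ \sum_{\substack{L\subset\{1,\ldots,n\}\setminus\{i\}\\ |L|=j}}\ \prod_{l\in L}\Xb_i'\Xb_l .$$
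The sum runs over all stars with a center $i$ and $j$ leaves. The inner sum is an elementary symmetric polynomial in a row of $\Gamb\n$, so all the $\hat\eta_j$ can be computed from $\Gamb\n$ in $O(Jn^2)$ operations. The first one, $\hat\eta_1=k(n\|\bar\Xb\|^2-1)/(n-1)$, is a function of the resultant length. Finally, let
$$\vtb(F):=\big(\sqrt{I_j}\,\eta_j(F)\big)_{j\le J},\qquad \Vb:=\big(\sqrt{I_j}\,\hat\eta_j\big)_{j\le J}.$$

\begin{Theo}\label{main}
Under Assumption~A, the experiments
$$\{\PP_F\n:F\in\FF\}\qquad\text{and}\qquad\{\mathcal N_J(\vtb(F),\Ib_J):F\in\FF\}$$
are asymptotically equivalent. That is, there are Markov kernels, not depending on $F$, that map each family to the other with a total variation error tending to zero uniformly over $\FF$. In particular, uniformly over $F_0,F_1\in\FF$,
\begin{equation}\label{tv}
d_{\rm TV}\big(\PP_{F_0}\n,\PP_{F_1}\n\big)=2\,\Phi\Big(\tfrac12\|\vtb(F_1)-\vtb(F_0)\|\Big)-1+o(1),
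\end{equation}
where $\Phi$ is the standard normal distribution function.
\end{Theo}

Here is the intuition. The variable $\sqrt{k/n}\sum_{l\ne i}\Xb_i'\Xb_l$ is close to $\sqrt q\,\mu_1Z_i$ plus standard Gaussian noise. Each cosine is thus seen through a very noisy channel, in which the $j$th moment has an effect of order $q^{j/2}$. Such an effect is visible in $n$ observations only if $nq^j$ does not vanish. The theorem says that the rest of the Gram matrix adds nothing. It does not cover $\mu_1\to0$, nor dimensions $k=n^{1+o(1)}$.

The theorem rests on the following LAN property, which holds along arbitrary sequences in $\FF$.

\begin{Prop}\label{LAN}
Let Assumption~A hold, and let $F_0,F_1\in\FF$ be such that $\deltab:=\vtb(F_1)-\vtb(F_0)$ is bounded. Put $\Deltab:=\Vb-\vtb(F_0)$. Then, for every $M>0$,
\begin{equation}\label{L1}
\int_{\|\Deltab\|\le M}\Big|\,d\PP_{F_1}\n-e^{\deltab'\Deltab-\|\deltab\|^2/2}\,d\PP_{F_0}\n\Big|\to0 .
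\end{equation}
Moreover, the two sequences are mutually contiguous and, under $\PP_{F_0}\n$,
$$\log\frac{d\PP_{F_1}\n}{d\PP_{F_0}\n}=\deltab'\Deltab-\frac12\|\deltab\|^2+o_{\rm P}(1),\qquad \Deltab\stackrel{\mathcal D}{\to}\mathcal N_J(\mathbf 0,\Ib_J).$$
\end{Prop}

We first record some facts on the FvML family. Let $F^*_\mu$ be the FvML angular distribution with mean $\mu$. Its density is proportional to $e^{\kappa z/\sqrt k}(1-z^2/k)_+^{(k-3)/2}$. The second factor tends to $e^{-z^2/2}$ and is at most $e^{-z^2/4}$ for $k\ge6$. Hence $\kappa/\sqrt k\to\mu$, and the density and moments of $F_\mu^*$ converge to those of $\mathcal N(\mu,1)$, locally uniformly in $\mu$. The map $\mu\mapsto\mu_j(F^*_\mu)$ has derivative ${\rm Cov}(Z^j,Z)/{\rm Var}(Z)$, so it is Lipschitz on compact sets, uniformly in large $k$.

Call $\mu_0$ \emph{interior} if $\mu_0>b$ and the $(2J+4)$th moment of $\mathcal N(\mu_0,1)$ is less than $B$. Such values exist. The density of $F^*_{\mu_0}$ is bounded below on $[0,1]$. By adding to it a small polynomial on $[0,1]$ with integral zero, we can shift the first $J$ moments by any small amounts and remain in $\FF$. The map $(\mu_j)_{j\le J}\mapsto(\eta_j)_{j\le J}$ has a smooth inverse on $\{\mu_1>0\}$. Therefore, for some $c_*>0$ and all large $n$,
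\begin{equation}\label{rich}
\vtb(\FF)\ \text{contains the ball with center }\vtb(F^*_{\mu_0})\text{ and radius }c_*\sqrt{I_J}.
\end{equation}

We also need two lemmas, proved in the appendix under Assumption~A. Write $\gamma_{il}:=\sqrt k\,\Xb_i'\Xb_l$ and $\gamma^0_{il}:=\sqrt k\,\Sb_i'\Sb_l$. Let $\Vb^0$ be the statistic $\Vb$ computed from the unobserved signs $\Sb_1,\ldots,\Sb_n$. Its law does not involve $F$.

\begin{Lem}\label{stars}
We have $\E\|\Vb^0\|^2=O(1)$. Uniformly over all $F$ with $\mu_{2J+4}(F)\le B$,
$$\E\|\Vb-\vtb(F)-\Vb^0\|^2=O(q).$$
\end{Lem}

\begin{Lem}\label{cavity}
Put $\tau:=q^{-(J+1)/(2J+4)}$. Let $F_0,F_1$ be supported in $[-\tau,\tau]$, with $(2J+4)$th moments at most $B$, and suppose that
\begin{equation}\label{Dj}
D_j:=\mu_j(F_1)-\mu_j(F_0)=O(I_j^{-1/2}),\qquad j=1,\ldots,J .
\end{equation}
For $\lambda\in(0,1)$, let $F_\lambda:=(1-\lambda)F_0+\lambda F_1$, $h:=d(F_1-F_0)/dF_\lambda$ and $\mu:=\mu_1(F_\lambda)$. Draw $2n$ observations from~(\ref{model}) with $F=F_\lambda$, and set
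$$\psi_i:=\E[h(Z_i)\,|\,\Gamb^{(2n)}],\qquad
\tilde\psi_i:=\sum_{j=1}^J\frac{D_j\mu^j}{k^{j/2}}\,e_{ij},\qquad
e_{ij}:=\sum_{\substack{L\subset\{1,\ldots,2n\}\setminus\{i\}\\|L|=j}}\ \prod_{l\in L}\gamma^0_{il}.$$
Then $\sup_{0<\lambda<1}\lambda(1-\lambda)\,n\,\E(\psi_1-\tilde\psi_1)^2\to0$.
\end{Lem}

\noindent{\bf Proof of Proposition \ref{LAN}.}
\emph{Step 1: truncation.} Replace $Z_i$ with $Z_i\ind[|Z_i|\le\tau]$. This changes $\PP_F\n$ by at most $nBq^{J+1}=o(1)$ in total variation. It changes $\mu_j$ by at most $B\tau^jq^{J+1}\le Bq^{J+1-j/2}$, hence $\vtb(F)$ by $O(\sqrt n\,q^{J+1})=o(1)$. To prove~(\ref{L1}) for all $M$, we may thus assume that $F_0$ and $F_1$ are supported in $[-\tau,\tau]$ and have means at least $b/2$. Since $\mu_1=\eta_1^{1/2}$ and $\mu_j=\eta_j/\mu_1^j$, boundedness of $\deltab$ gives~(\ref{Dj}).

We use the notation of Lemma~\ref{cavity} and put $\vtb_\lambda:=\vtb(F_\lambda)$. The derivative of $\vtb_\lambda$ in $\lambda$ has coordinates
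\begin{equation}\label{deriv}
\dot\vartheta_{\lambda,j}=\sqrt{I_j}\,\big(\mu^jD_j+j\mu^{j-1}\mu_j(F_\lambda)D_1\big)=\omega_j\sqrt{I_j}\,\mu^jD_j+o(1)=O(1),
\end{equation}
because $I_j/I_1\to0$ for $j\ge2$. Here and below, bounds are uniform in $\lambda$.

\emph{Step 2: the score.} Let $p_\lambda$ be the density of $\PP\n_{F_\lambda}$ with respect to $\PP\n_{F_{1/2}}$. It is the conditional expectation, under $F_{1/2}$, of $\prod_{i\le n}(dF_\lambda/dF_{1/2})(Z_i)$ given $\Gamb\n$. Hence it is a polynomial in $\lambda\in[0,1]$. For $0<\lambda<1$, with expectations under $F_\lambda$,
$$\dot p_\lambda=p_\lambda\Psi_\lambda,\qquad \Psi_\lambda:=\sum_{i=1}^n\E[h(Z_i)\,|\,\Gamb\n].$$
Add $n$ ghost observations with the same $\thetab$. For $i>n$, the centered variable $h(Z_i)$ is independent of $\Gamb\n$. With $\epsilon_i:=1$ for $i\le n$ and $\epsilon_i:=-1$ for $i>n$, the tower property gives
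\begin{equation}\label{ghost}
\Psi_\lambda=\E\Big[\sum_{i=1}^{2n}\epsilon_i\psi_i\,\Big|\,\Gamb\n\Big].
\end{equation}
The errors $R_i:=\psi_i-\tilde\psi_i$ are exchangeable and $\sum_i\epsilon_i=0$. By Lemma~\ref{cavity},
\begin{equation}\label{contrast}
\E\Big(\sum_{i=1}^{2n}\epsilon_iR_i\Big)^2=2n\,(\E R_1^2-\E R_1R_2)\le4n\,\E R_1^2=\frac{o(1)}{\lambda(1-\lambda)} .
\end{equation}
We may therefore replace $\psi_i$ with $\tilde\psi_i$ in~(\ref{ghost}).

Now condition $\sum_i\epsilon_ie_{ij}$ on $(Z_i,\Sb_i)_{i\le n}$, which determines $\Gamb\n$. There are three kinds of stars.
\begin{itemize}
\item A star with a ghost leaf has conditional mean zero, by the symmetry of the sign of that leaf.
\item The stars with a ghost center and real leaves contribute $-n\sum_L\E[\prod_{l\in L}\gamma^0_{2n,l}\,|\,\Sb_1,\ldots,\Sb_n]$. Terms with different $L$ are orthogonal, again by symmetry. Each has second moment $\E(\frac{k}{k-1}\Sb_1'\Sb_2)^j=O(1/k)$. The contribution thus has second moment $O(n^{j+2}/k)=O(qn^{j+1})$.
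\item The stars inside the real sample contribute exactly $n\binom{n-1}{j}k^{-j/2}I_j^{-1/2}V_j^0$.
\end{itemize}
The coefficient $D_j\mu^jk^{-j/2}$ of $e_{ij}$ is $O(n^{-(j+1)/2})$, so the second contribution is negligible. Multiplied by this coefficient, the third one equals $(\omega_j\sqrt{I_j}\mu^jD_j+o(1))V_j^0$. By~(\ref{deriv}), the score is therefore close to $\dot\vtb_\lambda'\E[\Vb^0|\Gamb\n]$. Since $\Vb$ is a function of $\Gamb\n$, Lemma~\ref{stars} yields
\begin{equation}\label{score}
\E\Big(\Psi_\lambda-\dot\vtb_\lambda'(\Vb-\vtb_\lambda)\Big)^2=\frac{o(1)}{\lambda(1-\lambda)} .
\end{equation}

\emph{Step 3: integration along the path.} The function $\pi_\lambda:=p_\lambda\exp(\|\Vb-\vtb_\lambda\|^2/2)$ satisfies
$$\dot\pi_\lambda=\pi_\lambda\big(\Psi_\lambda-\dot\vtb_\lambda'(\Vb-\vtb_\lambda)\big).$$
On $\{\|\Deltab\|\le M\}$ the exponential factor is bounded. By~(\ref{score}),
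$$\int_{\|\Deltab\|\le M}|\pi_1-\pi_0|\,d\PP\n_{F_{1/2}}\le o(1)\int_0^1\frac{d\lambda}{\sqrt{\lambda(1-\lambda)}}\to0 .$$
Multiplying the integrand by $\exp(-\|\Vb-\vtb_1\|^2/2)\le1$ gives~(\ref{L1}). By Lemma~\ref{stars}, $\Deltab$ is tight under both sequences. Mutual contiguity and the expansion of the log-likelihood ratio follow.

\emph{Step 4: normality.} By Lemma~\ref{stars}, it is enough to show that every weak limit point $\Ub$ of $\Vb^0$ is standard normal. Apply Steps 1--3 with $F_0=F^*_{\mu_0}$, for an interior $\mu_0$. By~(\ref{rich}), $\deltab$ can be any vector in a fixed ball around the origin. Contiguity and Le Cam's first lemma give $\E\exp(\deltab'\Ub-\|\deltab\|^2/2)=1$ on this ball. Hence $\Ub\sim\mathcal N_J(\mathbf 0,\Ib_J)$. \cqfd

\medskip

The upper bound on $k$ in Assumption~A is needed only in Step 4. If $k/n^2\to\infty$, Steps 1--3 with $J=1$ show that all members of $\FF$ are asymptotically indistinguishable.

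We now pass from the local to the global statement by discretizing a preliminary estimator, a device due to Le Cam (see Le Cam~1986).

\medskip

\noindent{\bf Proof of Theorem \ref{main}.}
Let $\Ub\sim\mathcal N_J(\mathbf 0,\Ib_J)$ be independent of the data. Fix $\varepsilon>0$. By Proposition~\ref{LAN} and Scheff\'e's lemma, $\Vb-\vtb(F)+\varepsilon\Ub$ converges in total variation to $\mathcal N_J(\mathbf 0,(1+\varepsilon^2)\Ib_J)$ along every sequence in $\FF$, hence uniformly. We can thus choose $\varepsilon_n\to0$ so slowly that the law ${\rm Q}_F$ of $\Yb:=\Vb+\varepsilon_n\Ub$ satisfies
\begin{equation}\label{forward}
\sup_{F\in\FF}d_{\rm TV}\big({\rm Q}_F,\mathcal N_J(\vtb(F),\Ib_J)\big)\to0 .
\end{equation}
This provides the first kernel.

For the converse, write the joint law of $(\Yb,\Gamb\n)$ as $\bar\PP_F={\rm Q}_F\otimes K_F$, where $K_F(\yb,\cdot)$ is the conditional law of $\Gamb\n$ given $\Yb=\yb$. We claim that
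\begin{equation}\label{swap}
d_{\rm TV}\big(\bar\PP_{F_1},{\rm Q}_{F_1}\otimes K_{F_0}\big)\to0\qquad\text{whenever }\deltab=\vtb(F_1)-\vtb(F_0)\text{ is bounded}.
\end{equation}
Let $f_M(\yb):=\exp(\deltab'(\yb-\vtb(F_0))-\|\deltab\|^2/2)\,\ind[\|\yb-\vtb(F_0)\|\le M]$. Since $\Yb-\Vb=o_{\rm P}(1)$, (\ref{L1}) gives
$$\int\big|d\bar\PP_{F_1}-f_M(\Yb)\,d\bar\PP_{F_0}\big|\le{\rm Q}_{F_1}\big(\|\yb-\vtb(F_0)\|>M\big)+o(1).$$
The measure $f_M(\Yb)\bar\PP_{F_0}$ equals $(f_M{\rm Q}_{F_0})\otimes K_{F_0}$. Taking marginals, the same bound holds for the $L^1$ distance between ${\rm Q}_{F_1}$ and $f_M{\rm Q}_{F_0}$. The triangle inequality and $M\to\infty$ prove~(\ref{swap}).

For each $\ab\in\mathbb Z^J$, choose $F_\ab\in\FF$ with $\|\vtb(F_\ab)-\ab\|\le1+\inf_{F\in\FF}\|\vtb(F)-\ab\|$. Define $K(\yb,\cdot):=K_{F_{[\yb]}}(\yb,\cdot)$, where $[\yb]$ is the coordinatewise integer part of $\yb$. This kernel does not depend on the parameter. Take any sequence $F\in\FF$ and any $M$. On $\{\|\yb-\vtb(F)\|\le M\}$, the point $[\yb]$ takes a bounded number of values $\ab$, and each satisfies $\|\vtb(F_\ab)-\vtb(F)\|\le2(M+\sqrt J)+1$. Applying~(\ref{swap}) to each of them gives
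$$d_{\rm TV}(\bar\PP_F,{\rm Q}_F\otimes K)\le{\rm Q}_F\big(\|\yb-\vtb(F)\|>M\big)+o(1).$$
Let $n\to\infty$ and then $M\to\infty$. Together with~(\ref{forward}), this shows that $K$ maps $\mathcal N_J(\vtb(F),\Ib_J)$ to $\PP_F\n$ with vanishing error. Formula~(\ref{tv}) follows because kernels do not increase total variation. \cqfd

\section{One-sample tests on the angular distribution}\label{one}

Fix a level $\alpha\in(0,1)$. Let $\chi^2_{d;1-\alpha}$ be the upper $\alpha$-quantile of the $\chi^2_d$ distribution. Let $\beta_d(c)$ be the probability that a chi-square variable with $d$ degrees of freedom and non-centrality $c$ exceeds this quantile.

Each test below has a non-centrality function $\Lambda$ and asymptotic power $\beta_d(\Lambda)$. We call it \emph{asymptotically maximin} if every sequence of tests $\phi\n$, invariant or not, with size at most $\alpha+o(1)$ satisfies
$$\limsup_{n\to\infty}\ \inf_{\Lambda\ge c}\ \E[\phi\n]\le\beta_d(c)\qquad\text{for all }c\in(0,c_0).$$
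The infimum is over locations and angular distributions. Here $c_0=\infty$ if $I_J\to\infty$. Otherwise the last coordinate of $\vtb$ has bounded range along a subsequence, and $c_0$ is some positive constant. The propositions of this section and the next are proved in the appendix.

\subsection{Tests on the concentration}

The usual measure of concentration is $\|\E\Xb_1\|=\mu_1(F)/\sqrt k$, which is an increasing function of $\kappa$ in the FvML model. To test $\mathcal H_0:\mu_1(F)=\mu_0$, with $F$ otherwise unspecified, consider
$$Q_{\mu_0}:=\frac{n^2}{2k}\,(\hat\eta_1-\mu_0^2)^2,\qquad \Lambda(F):=\frac{n^2}{2k}\,(\mu_1(F)^2-\mu_0^2)^2 .$$

\begin{Prop}\label{conc}
Let Assumption~A hold and let $\mu_0$ be interior.
\begin{itemize}
\item[(i)] Uniformly over $\FF$, $\PP_F\n(Q_{\mu_0}>\chi^2_{1;1-\alpha})=\beta_1(\Lambda(F))+o(1)$. In particular, this test has asymptotic size $\alpha$.
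\item[(ii)] The test is asymptotically maximin.
\item[(iii)] Let $F_0,F_1\in\FF$ satisfy $\mu_1(F_1)>\mu_1(F_0)=\mu_0$ and $\mu_j(F_1)-\mu_j(F_0)=O(\sqrt k/n)$ for $j\le J$. The one-sided test that rejects when $\sqrt{I_1}(\hat\eta_1-\mu_0^2)>\Phi^{-1}(1-\alpha)$ has, up to $o(1)$, the power of the Neyman--Pearson test of $\PP\n_{F_0}$ against $\PP\n_{F_1}$.
\end{itemize}
\end{Prop}

Part (iii) covers the contiguous alternatives of any one-parameter family whose first $J$ moments are Lipschitz functions of its mean. For fixed $k$, the efficient test depends on the family. Here the resultant length is efficient in all of them, and knowing the family brings no gain.

\subsection{Higher moments and the fit of the FvML model}

Let $\hat\mu_1$ be the point of $[b,B^{1/(2J+4)}]$ whose square is closest to $\hat\eta_1$. For $2\le j\le J$, put $\hat\mu_j:=\hat\eta_j/\hat\mu_1^{\,j}$.

\begin{Prop}\label{mom}
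Let Assumption~A hold.
\begin{itemize}
\item[(i)] For $2\le j\le J$, $\sqrt{I_j}\,\mu_1(F)^j(\hat\mu_j-\mu_j(F))\stackrel{\mathcal D}{\to}\mathcal N(0,1)$ along every sequence in $\FF$.
\item[(ii)] For any fixed $j\ge1$, $\mu_j(F)$ has an estimator that is consistent uniformly in $\thetab$ and $F\in\FF$ if and only if $k=o(n^{1+1/j})$.
\end{itemize}
\end{Prop}

The hypothesis that the data are FvML, with unspecified $\kappa$, can thus be examined only through the moments of orders $2,\ldots,J$. This leads to
$$Q_{\rm FvML}:=\sum_{j=2}^JI_j\big(\hat\eta_j-\eta_j(F^*_{\hat\mu_1})\big)^2,\qquad
\Lambda(F):=\sum_{j=2}^JI_j\big(\eta_j(F)-\eta_j(F^*_{\mu_1(F)})\big)^2 .$$

\begin{Prop}\label{gof}
Let Assumption~A hold.
\begin{itemize}
\item[(i)] If $J=1$, that is, if $k/n^{3/2}\to\infty$, then $\sup_{F\in\FF}d_{\rm TV}\big(\PP\n_F,\PP\n_{F^*_{\mu_1(F)}}\big)\to0$.
\item[(ii)] If $J\ge2$, then $\PP_F\n(Q_{\rm FvML}>\chi^2_{J-1;1-\alpha})=\beta_{J-1}(\Lambda(F))+o(1)$ uniformly over $\FF$, and this test is asymptotically maximin.
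\end{itemize}
\end{Prop}

Beyond $k=n^{3/2}$, no invariant test can therefore detect a departure from the FvML model within $\FF$. As an extreme example, let $F\in\FF$ be the point mass at $\mu$, so that all observations lie exactly on the subsphere $\mathbf x'\thetab=\mu/\sqrt k$. If $k/n^{3/2}\to c\in(0,\infty)$, then by~(\ref{tv}) the total variation distance between $\PP_F\n$ and $\PP\n_{F_\mu^*}$ tends to $2\Phi(\mu^2/(2\sqrt2\,c))-1$.

\section{Multi-sample tests of homogeneity}\label{multi}

Consider a fixed number $m\ge2$ of independent samples. Sample $i$ has size $n_i$, its own unknown location $\thetab_i$, and angular distribution $F_i\in\FF$. The letter $n$ now denotes the total sample size.

\medskip

\noindent{\sc Assumption B}. The ratios $n_i/n$ are bounded away from zero.

\medskip

Under Assumptions A and B, Theorem~\ref{main} applies to each sample with the same $J$. Let $\hat\eta_{ij}$ and $I_{ij}$ be the quantities $\hat\eta_j$ and $I_j$ for sample $i$. Applying the kernels sample by sample, we find that the $m$ Gram matrices are asymptotically equivalent to independent observations $\mathcal N(\eta_j(F_i),1/I_{ij})$, $i\le m$, $j\le J$. Testing homogeneity becomes a one-way analysis of variance. For $1\le s\le J$, set
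$$Q_s:=\sum_{j=1}^s\sum_{i=1}^mI_{ij}\Big(\hat\eta_{ij}-\frac{\sum_{l}I_{lj}\hat\eta_{lj}}{\sum_{l}I_{lj}}\Big)^2 .$$
Let $\Lambda_s$ be the same expression with $\eta_j(F_i)$ in place of $\hat\eta_{ij}$.

\begin{Prop}\label{hom}
Let Assumptions A and B hold, and let $\phi_s$ reject when $Q_s>\chi^2_{s(m-1);1-\alpha}$.
\begin{itemize}
\item[(i)] Uniformly over $\FF^m$, $\E[\phi_s]=\beta_{s(m-1)}(\Lambda_s)+o(1)$.
\item[(ii)] The test $\phi_1$ has asymptotic size $\alpha$ and is asymptotically maximin for the equality of concentrations, $\mu_1(F_1)=\cdots=\mu_1(F_m)$.
\item[(iii)] The test $\phi_J$ has asymptotic size $\alpha$ and is asymptotically maximin for $F_1=\cdots=F_m$, that is, for the hypothesis that the $m$ populations are rotations of one another.
\end{itemize}
\end{Prop}

Like the score test of Watamori and Jupp~(2005), $\phi_1$ uses only the $m$ resultant lengths. It needs no correction for the shapes of the $F_i$, even when these differ. In part (iii) the null hypothesis is fully nonparametric, yet the optimal test has only $J(m-1)$ degrees of freedom and no tuning parameter.

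\appendix

\section{Appendix: Proofs}

The letter $C$ denotes constants that do not depend on $n$ or $\lambda$.

\medskip

\noindent{\bf Proof of Lemma \ref{stars}.}
Index the observations of a star by $0$ (the center) and $1,\ldots,j$. Put $\varphi:=\prod_{l=1}^j\gamma_{0l}$ and $\varphi^0:=\prod_{l=1}^j\gamma^0_{0l}$. We have $\E\Xb_l=\mu_1\thetab/\sqrt k$ and
$$\Sigb:=\E[\Xb_l\Xb_l']=\frac{\mu_2}{k}\,\thetab\thetab'+\frac{1-\mu_2/k}{k-1}\,(\Ib_k-\thetab\thetab').$$
Also $\gamma_{0l}=Z_0Z_l/\sqrt k+d_0d_l\gamma^0_{0l}$ and $(1-d_0d_l)^2\le(Z_0^2+Z_l^2)/k$. Writing $\E_0$ for expectation given $(Z_0,\Sb_0)$, we get
\begin{equation}\label{edge}
\E_0\gamma_{0l}=\frac{\mu_1Z_0}{\sqrt k},\qquad \E_0\gamma_{0l}^2+\E_0(\gamma^0_{0l})^2\le C,\qquad \E_0(\gamma_{0l}-\gamma_{0l}^0)^2\le\frac{C(1+Z_0^2)}{k}.
\end{equation}
The leaves are independent given the center. Hence $\E\varphi=k^{-j/2}\eta_j(F)$ and $\E\varphi^0=0$, so that $\E\Vb=\vtb(F)$ and $\E\Vb^0=\mathbf 0$. Replacing one factor at a time also gives $\E(\varphi-\varphi^0)^2=O(1/k)$.

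We claim that integrating $p$ of the $j+1$ observations out of $\varphi$, where $1\le p\le j$, leaves a variable with second moment $O(k^{-p})$. If only leaves are integrated out, this follows from~(\ref{edge}). If the center and $p-1$ leaves are integrated out, the second moment equals
$$\Big(\frac{\mu_1^2}{k}\Big)^{p-1}\E\Big[(Z_0\tilde Z_0)^{p-1}\big(k\,\Xb_0'\Sigb\tilde\Xb_0\big)^{j+1-p}\Big],$$
where tildes denote an independent copy of the center. Here $k\Xb_0'\Sigb\tilde\Xb_0=\mu_2Z_0\tilde Z_0/k+c\,d_0\tilde d_0\,\Sb_0'\tilde\Sb_0$ for some $c\in[0,2]$. The signs are independent of $(Z_0,\tilde Z_0)$, and $0\le\E(\Sb_0'\tilde\Sb_0)^a\le1/(k-1)$ for every integer $a\ge1$. Each term of the binomial expansion therefore has expectation $O(1/k)$, which proves the claim. The claim applies to $\varphi^0$ as well, by taking $F$ to be the point mass at zero.

Disjoint stars are independent. There are $O(n^{j+1+p})$ pairs of stars that share exactly $j+1-p$ observations. Conditioning on the shared observations shows that the covariance of the corresponding terms $\varphi-\varphi^0$ is $O(k^{-p})$ if $p\ge1$, and it is $O(1/k)$ if $p=0$. Now $V_j-V_j^0$ is $O(n^{-(j+1)/2})$ times the sum of these terms. Its variance is thus $O(1/k+q+\cdots+q^j)=O(q)$. The same count for $\varphi^0$ gives ${\rm Var}(V_j^0)=O(1)$. \cqfd

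\bigskip

\noindent{\bf Proof of Lemma \ref{cavity}.}
It suffices to argue along an arbitrary sequence $\lambda=\lambda_n$. Give the index $0$ to the observation under study and the indices $1,\ldots,N$ to the others, where $N:=2n-1$. Since $q=o(n^{-1/(J+1)})$,
\begin{equation}\label{small}
\tau\sqrt q\,\log n=q^{1/(2J+4)}\log n\to0,\qquad \tau^2/k\le1/n .
\end{equation}
Define Hermite polynomials by $\exp(wx-w^2a/2)=\sum_{j\ge0}w^jH_j(x;a)$. Then $H_j(\mu x;\mu^2a)=\mu^jH_j(x;a)$. For a standard Gaussian vector $\gb$ and fixed vectors $\ub,\tilde\ub$, the generating function gives
\begin{equation}\label{herm}
\E\big[H_j(\ub'\gb;\|\ub\|^2)\,H_j(\tilde\ub'\gb;\|\tilde\ub\|^2)\big]=(\ub'\tilde\ub)^j/j! .
\end{equation}

\emph{Step 1: the likelihood of one cosine.} Let $\Zb:=(Z_1,\ldots,Z_N)'$, and let $\Gamb_-$ be the Gram matrix of $\Xb_1,\ldots,\Xb_N$. For large $n$, the vectors $\thetab,\Xb_1,\ldots,\Xb_N$ are almost surely linearly independent. The matrix $\Ob:=\Gamb_-^{-1/2}(\Xb_1,\ldots,\Xb_N)'$ has orthonormal rows. Put
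$$\vb:=\Ob\thetab=\Gamb_-^{-1/2}\Zb/\sqrt k,\qquad \yb:=\Ob\Xb_0,\qquad \sigma^2:=(1-\|\vb\|^2)(1-\|\yb\|^2).$$
Observing $\Gamb^{(2n)}$ amounts to observing $(\Gamb_-,\yb)$.

Let $\nu$ be the law of the first $N$ coordinates of a uniform point on $\mathcal S^{k-1}$. Let $f_d(t)=c_d(1-t^2)_+^{(d-3)/2}$ be the density of one coordinate of a uniform point on $\mathcal S^{d-1}$, so that $c_d\sim\sqrt{d/(2\pi)}$. If $\Xb_0$ were uniform, $\yb$ would have law $\nu$, and given $\yb$ the variable $(\Xb_0'\thetab-\vb'\yb)/\sigma$ would have density $f_{k-N}$. The law of $\Xb_0$ given $Z_0$ is the same in all rotationally symmetric models. By Bayes' formula, the law of $\yb$ given $\Xb_1,\ldots,\Xb_N$ and $Z_0=z$ has $\nu$-density
$$\ell(z):=\frac{f_{k-N}\big((z/\sqrt k-\vb'\yb)/\sigma\big)}{\sigma\,f_k(z/\sqrt k)} .$$
This holds for almost every $z$, and then for every $|z|<\sqrt k$ by weak continuity in $z$. Consequently, the law of $Z_0$ given $(\Gamb_-,\Zb,\yb)$ is proportional to $\ell\,dF_\lambda$, and
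$$\psi_0=\E[\chi\,|\,\Gamb_-,\yb],\qquad\text{where}\quad \chi:=\E[h(Z_0)\,|\,\Gamb_-,\Zb,\yb]=\frac{\int\ell\,d(F_1-F_0)}{\int\ell\,dF_\lambda}.$$

\emph{Step 2: a typical event.} Put $\ub:=\vb/\sqrt q$, $A:=\|\ub\|^2$ and $\xi:=\sqrt k\,\ub'\yb$. For a large constant $C_0$, let
$$\GG:=\Big\{\|\Gamb_--\Ib_N\|_{\rm op}\le C_0\sqrt q,\ \ A\le C_0,\ \ |\xi|\le\log n,\ \ \big|k\|\yb\|^2/N-1\big|\le n^{-1/5}\Big\}.$$
We show that $\PP(\GG^c\,|\,Z_0)\le Cn^{-3/2}$.

With probability at least $1-2e^{-N/2}$, all singular values of a $(k-1)\times N$ standard Gaussian matrix lie within $2\sqrt N$ of $\sqrt{k-1}$ (Davidson and Szarek~2001, Theorem II.13). Normalizing its columns, we see that the Gram matrix $\Gamb^0$ of $\Sb_1,\ldots,\Sb_N$ then satisfies $\|\Gamb^0-\Ib_N\|_{\rm op}\le C\sqrt q$. The $Z_l$ have bounded sixth moments, so the Marcinkiewicz--Zygmund inequality gives $\|\Zb\|^2\le Cn$ with probability $1-O(n^{-3/2})$. Since $\Gamb_-=\Zb\Zb'/k+{\rm diag}(d_l)\,\Gamb^0\,{\rm diag}(d_l)$ and $1-d_l^2\le\|\Zb\|^2/k$, the first two conditions follow.

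Write $\Sb_0=(\mathbf G-\zeta\thetab)/\|\mathbf G-\zeta\thetab\|$, where $\mathbf G$ is standard Gaussian in $\R^k$ and $\zeta:=\thetab'\mathbf G$. The vector $\gb:=\Ob\mathbf G$ is standard Gaussian in $\R^N$ and independent of $(Z_0,\Xb_1,\ldots,\Xb_N)$. We have
\begin{equation}\label{rep}
\sqrt k\,\yb=\rho\,\gb+(Z_0-\rho\zeta)\,\vb,\qquad \rho:=\sqrt k\,d_0/\|\mathbf G-\zeta\thetab\| .
\end{equation}
On $\{A\le C_0\}$, outside an event of conditional probability $O(n^{-3/2})$, Gaussian tail bounds give
$$|\rho-1|\le n^{-1/4},\qquad \big|\|\gb\|^2/N-1\big|\le n^{-1/4},\qquad |\zeta|\le\log n,\qquad |\ub'\gb|\le\tfrac12\log n .$$
The last term of~(\ref{rep}) then has norm $o(1)$ by~(\ref{small}), and the last two conditions follow. Formula~(\ref{rep}) also shows that $\xi\ind_\GG$ has bounded moments of every order.

\emph{Step 3: expansion of $\ell$ on $\GG$.} Let $w$ be complex with $|w|\le1/(1+|\xi|)$. Put $K:=k-N-3$, $x_0:=w^2/n$ and $x_1:=(w-q\xi)^2/(n\sigma^2)$. On $\GG$, $x_0$ and $x_1$ are $O(1/n)$, so $\ell$ extends analytically through
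$$\log\ell(w/\sqrt q)=\log\frac{c_{k-N}}{\sigma c_k}+\frac K2\log(1-x_1)-\frac{k-3}{2}\log(1-x_0).$$
The first term is $o(1)$. Since $\|\yb\|^2=N/k+o(q)$, we have $K/(k\sigma^2)=1+qA+o(q)$. Using $|w|\le1$, $|w\xi|\le1$ and $q\xi^2=o(1)$, we obtain
$$Kx_1-(k-3)x_0=\big(1+qA+o(q)\big)\Big(\frac{w^2}{q}-2w\xi+q\xi^2\Big)-\frac{w^2}{q}+o(1)=Aw^2-2w\xi+o(1).$$
The function $r(x):=\log(1-x)+x$ is $O(|x|^2)$ with derivative $O(|x|)$, and $x_1-x_0=O(q/n)$. Hence
$$K\,r(x_1)-(k-3)\,r(x_0)=O(kq/n^2)+O(N/n^2)=o(1).$$
Altogether, uniformly on $\GG$ and on the disc,
$$\ell(w/\sqrt q)=\exp(w\xi-Aw^2/2)+o(1),$$
and the right-hand side is bounded. By Cauchy's estimates, the Taylor coefficients $\alpha_j$ of the left-hand side satisfy $|\alpha_j|\le C(1+|\xi|)^j$ for all $j$, and $\alpha_j=H_j(\xi;A)+o(1)(1+|\xi|)^j$.

For $|z|\le\tau$, (\ref{small}) gives $\sqrt q\,|z|(1+|\xi|)=o(1)$. Uniformly on $\GG$ and for such $z$, we deduce
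\begin{equation}\label{flat}
\ell(z)=1+o(1),\qquad \ell(z)=\sum_{j=0}^J\alpha_jq^{j/2}z^j+O\Big(\big(\sqrt q\,|z|(1+|\xi|)\big)^{J+1}\Big).
\end{equation}
Recall that $D_jq^{j/2}=O(n^{-1/2})$ and $q^{(J+1)/2}=o(n^{-1/2})$. Therefore, on $\GG$,
$$\chi=\sum_{j=1}^JD_jq^{j/2}H_j(\xi;A)+o(n^{-1/2})(1+|\xi|)^{J+1}.$$
The centered variable $h(Z_0)$ lies in $[-1/(1-\lambda),1/\lambda]$, so its variance is at most $1/(\lambda(1-\lambda))$. The event $\GG$ is determined by $(\Gamb_-,\Zb,\yb)$. Hence
$$\E[\chi^2\ind_{\GG^c}]\le\E[h(Z_0)^2\ind_{\GG^c}]\le\frac{Cn^{-3/2}}{\lambda(1-\lambda)} .$$
It remains to prove, for each $j\le J$ and with $H:=H_j(\xi;A)\ind_\GG$, that
\begin{equation}\label{goal}
\E[H\,|\,\Gamb_-,\yb]-\mu^jn^{-j/2}e_{0j}\to0\qquad\text{in }L^2 .
\end{equation}
Given $\Sb_0$, the $\gamma^0_{0l}$ are i.i.d.\ and symmetric, with bounded fourth moments. Expanding the fourth power gives $\E e_{0j}^4=O(n^{2j})$. Both terms in~(\ref{goal}) are thus bounded in $L^4$, and convergence in probability suffices.

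\emph{Step 4: two draws from the posterior.} By~(\ref{flat}), $\E[Z_0\,|\,\Gamb^{(2n)},\Zb]-\mu\to0$ in probability. It is bounded in $L^4$, so it tends to zero in $L^2$. By exchangeability and the tower property, $\E[Z_1-\mu\,|\,\Gamb_-,Z_2]\to0$ in $L^2$.

Let $\tilde\Zb$ be a conditionally independent copy of $\Zb$ given $\Gamb_-$, and define $\tilde\ub$ and $\tilde A$ accordingly. Then
$$\E\Big(\frac1N\sum_{l=1}^N(Z_l-\mu)\tilde Z_l\Big)^2=\E\Big[\E[Z_1-\mu\,|\,\Gamb_-,Z_2]\,(Z_2-\mu)\tilde Z_1\tilde Z_2\Big]+O(1/N)\to0,$$
by the Cauchy--Schwarz inequality and the bound on sixth moments. With the law of large numbers, this gives $\Zb'\tilde\Zb/N=\mu^2+o_{\rm P}(1)$. By Step 2, $\|\ub-\Zb/\sqrt n\|=o_{\rm P}(1)$. Setting $\ab:=\mu(1,\ldots,1)'/\sqrt n\in\R^N$, we conclude that
\begin{equation}\label{overlap}
\ub'\tilde\ub,\quad \ub'\ab\quad\text{and}\quad\|\ab\|^2\quad\text{are all equal to}\quad2\mu^2+o_{\rm P}(1).
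\end{equation}

\emph{Step 5: the conditional expectation.} Let $\PP^*$ be the measure under which $(\Gamb_-,\Zb)$ keeps its law and $\yb\sim\nu$ is independent of it. The density of $\PP$ with respect to $\PP^*$ is $T:=\int\ell\,dF_\lambda$, which is $1+o(1)$ uniformly on $\GG$. It follows that $\PP^*(\GG)\to1$, $\E^*|T-1|\to0$ and $\E^*|H(T-1)|\to0$. Convergence in probability thus has the same meaning under both measures, and
$$\E[H\,|\,\Gamb_-,\yb]=\frac{\E^*[HT\,|\,\Gamb_-,\yb]}{\E^*[T\,|\,\Gamb_-,\yb]}=\E^*[H\,|\,\Gamb_-,\yb]+o_{\rm P}(1).$$
Under $\PP^*$, realize $\yb$ as $\gb^*/\|\mathbf G^*\|$, where $\mathbf G^*$ is an independent standard Gaussian vector in $\R^k$ and $\gb^*$ consists of its first $N$ coordinates. Put $H^*:=H_j(\ub'\gb^*;A)\ind[A\le C_0]$. Since $\|\mathbf G^*\|^2/k\to1$ in probability and all the variables involved have bounded second moments,
$$H-H^*\to0\qquad\text{and}\qquad H_j(\sqrt k\,\ab'\yb;\|\ab\|^2)-H_j(\ab'\gb^*;\|\ab\|^2)\to0\qquad\text{in }L^1(\PP^*).$$
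By~(\ref{herm}),
\begin{align*}
&j!\;\E^*\Big(\E^*[H^*\,|\,\Gamb_-,\mathbf G^*]-H_j(\ab'\gb^*;\|\ab\|^2)\Big)^2\\
&\qquad=\E\Big[(\ub'\tilde\ub)^j\,\ind[A\le C_0,\tilde A\le C_0]-2(\ub'\ab)^j\,\ind[A\le C_0]+\|\ab\|^{2j}\Big].
\end{align*}
The right-hand side tends to zero by~(\ref{overlap}) and bounded convergence. As $\yb$ is a function of $\mathbf G^*$, conditioning on $(\Gamb_-,\yb)$ gives
\begin{equation}\label{almost}
\E[H\,|\,\Gamb_-,\yb]=H_j(\sqrt k\,\ab'\yb;\|\ab\|^2)+o_{\rm P}(1).
\end{equation}

\emph{Step 6: from Hermite polynomials to stars.} We return to $\PP$ and put $W:=n^{-1/2}\sum_{l=1}^N\gamma^0_{0l}$. The vector $(\gamma_{0l})_{l\le N}$ equals $\sqrt k\,\Gamb_-^{1/2}\yb$. The vector $(\Gamb_-^{1/2}-\Ib_N)\ab$ has norm $o_{\rm P}(1)$ and is independent of $\gb$. So~(\ref{rep}) and then~(\ref{edge}) give
$$\sqrt k\,\ab'\yb=\mu\,n^{-1/2}\sum_{l=1}^N\gamma_{0l}+o_{\rm P}(1)=\mu W+o_{\rm P}(1).$$
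The right-hand side of~(\ref{almost}) is therefore $\mu^jH_j(W;2)+o_{\rm P}(1)$.

Finally, $W=O_{\rm P}(1)$, $n^{-1}\sum_l(\gamma_{0l}^0)^2\to2$ and $n^{-3/2}\sum_l|\gamma^0_{0l}|^3\to0$ in probability. Uniformly over complex $|w|\le1$, we get
$$\sum_{j\ge0}w^jn^{-j/2}e_{0j}=\prod_{l=1}^N\Big(1+\frac{w\gamma_{0l}^0}{\sqrt n}\Big)=\exp(wW-w^2)+o_{\rm P}(1).$$
Cauchy's formula yields $n^{-j/2}e_{0j}=H_j(W;2)+o_{\rm P}(1)$. This proves~(\ref{goal}). \cqfd

\bigskip

\noindent{\bf Proof of Propositions \ref{conc}, \ref{gof} and \ref{hom}.}
\emph{Powers.} The statistics $Q_{\mu_0}$ and $Q_s$ are squared norms of orthogonal projections onto a subspace $\mathcal L$ of dimension $d$. For $Q_{\mu_0}$, one projects $\Vb-\vtb(F^*_{\mu_0})$ onto the first axis. For $Q_s$, one stacks the $m$ vectors $\Vb$ and projects onto the space of arrays $(x_{ij})$ with $\sum_i\sqrt{I_{ij}}\,x_{ij}=0$ for $j\le s$ and $x_{ij}=0$ for $j>s$.

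For $Q_{\rm FvML}$, let $\mathcal L$ be the span of the axes $2,\ldots,J$. We have $\hat\mu_1-\mu_1(F)=O_{\rm P}(I_1^{-1/2})$, the map $\mu\mapsto\eta_j(F^*_\mu)$ is Lipschitz, and $I_j/I_1\to0$ for $j\ge2$. Hence $Q_{\rm FvML}$ is the squared norm of the projection of $\Vb-\vtb(F^*_{\mu_1(F)})+o_{\rm P}(1)$ onto $\mathcal L$.

In all cases, Proposition~\ref{LAN} shows that along any sequence of parameters the statistic can be written $\|\ab+\Ub\|^2$, where $\|\ab\|^2=\Lambda$ and $\Ub\stackrel{\mathcal D}{\to}\mathcal N_d(\mathbf 0,\Ib_d)$. Passing to subsequences along which $\ab$ converges or $\|\ab\|\to\infty$ gives the uniform power formulas.

\emph{Maximin property.} Take any sequence of tests with size at most $\alpha+o(1)$, and average it over rotations, separately in each sample. By Theorem~\ref{main}, some test in the Gaussian experiment has the same power function up to $o(1)$. The null hypothesis contains the point at which every sample has angular distribution $F^*_{\mu_0}$, with $\mu_0$ interior. By~(\ref{rich}), for $c<c_0$, every shift of the Gaussian mean from this point by $\deltab\in\mathcal L$ with $\|\deltab\|^2=c$ is produced by angular distributions in $\FF$. These have $\Lambda=c$. The Neyman--Pearson test of $\deltab=\mathbf 0$ against the uniform mixture over this sphere is the chi-square test, whose power is $\beta_d(c)$. The minimal power over the sphere is therefore at most $\beta_d(c)+o(1)$.

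\emph{Remaining statements.} In Proposition~\ref{conc}(iii), $\delta_1=O(1)$ and $\delta_j=O(\sqrt{I_j/I_1})=o(1)$ for $j\ge2$. By Proposition~\ref{LAN} and Le Cam's third lemma, both tests have power $1-\Phi(\Phi^{-1}(1-\alpha)-\delta_1)+o(1)$. For Proposition~\ref{gof}(i), enlarge $B$ so that the class contains $F^*_{\mu_1(F)}$ for every $F$ in the original class. When $J=1$, $\vtb(F)=\vtb(F^*_{\mu_1(F)})$, and~(\ref{tv}) applies. \cqfd

\bigskip

\noindent{\bf Proof of Proposition \ref{mom}.}
For $2\le j\le J$, we have $I_1\to\infty$ and $\hat\mu_j-\mu_j=(\hat\eta_j-\eta_j)/\hat\mu_1^{\,j}+O_{\rm P}(I_1^{-1/2})$. Part (i) follows from Proposition~\ref{LAN}.

The condition $k=o(n^{1+1/j})$ means that $I_j\to\infty$. It forces $j\le J$, and $\hat\mu_j$ is then uniformly consistent. If it fails, then $j\ge J$ and $I_j$ is bounded along a subsequence. Let $F_0=F^*_{\mu_0}$ with $\mu_0$ interior. Obtain $F_1\in\FF$ by adding to its density a small fixed multiple of the Legendre polynomial of degree $j$ on $[0,1]$. The moments of orders below $j$ are unchanged, while $\mu_j$ changes by a fixed non-zero amount. Thus $\vtb(F_1)-\vtb(F_0)$ is bounded along the subsequence. By~(\ref{tv}), the total variation distance between $\PP\n_{F_0}$ and $\PP\n_{F_1}$ stays away from one, which rules out a uniformly consistent estimator. \cqfd

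\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Balanov, A., Bendory, T. and Edidin, D. (2026). The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. arXiv:2605.30095.

Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.} 2, 25--75.

Ch\'etelat, D. and Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. \emph{Ann. Statist.} 47, 2639--2670.

Cutting, C., Paindaveine, D. and Verdebout, T. (2017a). Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. \emph{Ann. Statist.} 45, 1024--1058.

Cutting, C., Paindaveine, D. and Verdebout, T. (2017b). Tests of concentration for low-dimensional and high-dimensional directional data. In \emph{Big and Complex Data Analysis}. Springer.

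Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2218--2247.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

Ley, C. and Verdebout, T. (2014). Local powers of optimal one-sample and multi-sample tests for the concentration of Fisher-von Mises-Langevin distributions. \emph{Int. Stat. Rev.} 82, 440--456. arXiv:1303.3738.

Mardia, K. V. and Jupp, P. E. (2000). \emph{Directional Statistics}. Wiley.

Paindaveine, D. and Verdebout, T. (2020). Detecting the direction of a signal on high-dimensional spheres: non-null and Le Cam optimality results. \emph{Probab. Theory Related Fields} 176, 1165--1216.

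Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

Talagrand, M. (2011). \emph{Mean Field Models for Spin Glasses}, Vol.~I. Springer.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 264--280.

Verdebout, T. (2015). On some validity-robust tests for the homogeneity of concentrations on spheres. \emph{J. Nonparametr. Stat.} 27, 372--383.

Watamori, Y. and Jupp, P. E. (2005). Improved likelihood ratio and score tests on concentration parameters of von Mises--Fisher distributions. \emph{Statist. Probab. Lett.} 72, 93--102.

Watson, G. S. (1983). \emph{Statistics on Spheres}. Wiley.

Yu, X., Zadik, I. and Zhang, P. (2024). Counting stars is constant-degree optimal for detecting any planted subgraph. In \emph{Proceedings of the 37th Conference on Learning Theory}.

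\endgroup

\end{document}
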